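# Block Bregman methods with outdated projections: sharp bounds on the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous under-relaxed Bregman algorithm when each projection may be computed from an earlier iterate. The problem is to minimize an essentially smooth, strongly zone consistent Bregman function over a feasible system of linear inequalities. The relaxation parameters lie in $[\epsilon,1]$ with $\epsilon>0$, and the weights of each constraint have a divergent sum. We prove convergence to the solution if the delays are at most $\tau$ and each step has total weight at most $\tau^\tau/(\tau+1)^{\tau+1}$. Unbounded delays are allowed if the weight applied from any reading up to and including its use is at most $1/\mathrm e$. Both constants are best possible, already for the Shannon entropy in four variables. For separable and certain other functions with power-type growth at the solution, we also obtain a rate per sweep with the best possible exponent.

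## 1 Introduction

Bregman's method [3, 4] minimizes a convex function over linear inequalities by projecting onto one hyperplane at a time. De Pierro and Iusem [6] introduced under-relaxation, and Katsekpor [10, Theorem 3.2.1] proved convergence of a block version with almost cyclic control and weights bounded away from zero. Kiwiel [11] established convergence of dual relaxation methods in free-steering order. In these results every projection is taken from the current iterate. A parallel implementation must therefore wait for its slowest processor.

The known ways of avoiding this wait need more structure or change the algorithm.

- The results in [2, 18] exploit order or maximum-norm properties of network problems.
- Those in [9, 14, 17, 20] rest on Lipschitz gradients or Euclidean nonexpansiveness. For instance, [9] allows weights below $1/(2\tau+1)$ with delays up to $\tau$, and [20] bounds the sum of the steps taken during a delay. These properties fail for general Bregman functions.
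- The Bregman method of [5] tolerates delays by averaging stored full vectors, whereas a row-action method adds one sparse correction to the current vector.

In this paper we keep the row-action update and the hypotheses of [10] on the problem, and we remove the synchronization. Theorem 3.1 proves convergence under either of the two bounds in the abstract. Its case $\tau=0$ contains [10, Theorem 3.2.1]. Theorem 4.1 shows that neither bound can be increased. In particular, the Euclidean rule $1/(2\tau+1)$ fails for the entropy when $\tau\ge1$. Theorem 5.2 gives rates under additional local assumptions on the objective. Without delays, linear rates were known for nondegenerate problems with almost cyclic control [12], and $O(1/k)$ rates for cyclic entropy projections [15, 19].

With delays the dual value need not increase, so the usual proof breaks down. We replace the dual value by an increasing minorant defined through a delay equation. The two constants are the classical nonoscillation constants of such equations [7, 8]. To our knowledge, their role in Bregman's method is new. The divergence condition on the weights comes from Aharoni and Censor [1], and the localization near a limit point follows the approach of [11].

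## 2 The problem

Consider

$$\min f(x)\quad\text{subject to}\quad r_i(x):=\langle a^i,x\rangle-b_i\le0,\ \ i\in I:=\{1,\dots,m\},\quad x\in\bar S. \tag{2.1}$$

Here $S\subset\mathbb R^n$ is nonempty, open and convex, $A$ has the nonzero rows $a^i$, $r(x)=Ax-b$ and $H_i=\{x: r_i(x)=0\}$. Scaling a constraint does not change the primal iterates below, so outside the examples we take $\|a^i\|=1$.

Write $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We use the following properties of a Bregman function $f\in B(S)$, extended by $+\infty$ outside $\bar S$.

- **(B1)** $f$ is continuous and strictly convex on $\bar S$, and continuously differentiable on $S$.
- **(B2)** $D_f(y,\cdot)$ and $D_f(\cdot,x)$ have bounded sublevel sets for $y\in\bar S$, $x\in S$.
- **(B3)** If $x^\nu\in S$ and $x^\nu\to y$, then $D_f(y,x^\nu)\to0$.

**Assumption 2.1.** *The function $f\in B(S)$ is essentially smooth and strongly zone consistent with respect to each $H_i$, and (2.1) is feasible.* ♢

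These are the hypotheses of [10, Chapter 3]. Strong zone consistency provides, for $x\in S$ and $\alpha\in(0,1]$, a point $\bar x\in S$ and a number $\theta$ with

$$\nabla f(\bar x)=\nabla f(x)+\theta a^i,\qquad r_i(\bar x)=(1-\alpha)r_i(x). \tag{2.2}$$

Strict monotonicity of $\nabla f$ shows that they are unique and that $-\theta$ has the sign of $r_i(x)$.

### 2.1 Asynchronous under-relaxed Bregman's algorithm for linear inequality constraints

**Algorithm 2.2.**

(i) **Initialization.** Fix $\epsilon\in(0,1]$. Take $z^0\in\mathbb R^m_+$ and $x^0\in S$ with $\nabla f(x^0)=-A^Tz^0$.

(ii) **Iterative step.** For each $i\in I$ take a weight $\lambda_i^k\ge0$, a relaxation parameter $\alpha_i^k\in[\epsilon,1]$ and a reading time $\sigma_i(k)\in\{0,\dots,k\}$. Let $\theta_i^k$ solve (2.2) for $x=x^{\sigma_i(k)}$ and $\alpha=\alpha_i^k$. Set

$$z_i^{k+1}=\max\{0,\ z_i^k-\lambda_i^k\theta_i^k\},\qquad \nabla f(x^{k+1})=-A^Tz^{k+1}. \tag{2.3}$$

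If $\lambda_i^k=0$, no projection is needed and we put $\sigma_i(k)=k$. ♢

When all $\sigma_i(k)=k$, this is the update of [10, Algorithm 3.1.1]. Put

$$\Lambda_k=\sum_i\lambda_i^k,\qquad \sigma(k)=\min_i\sigma_i(k),\qquad \lambda^*_\tau=\frac{\tau^\tau}{(\tau+1)^{\tau+1}}\quad(\lambda_0^*=1).$$

**Assumption 2.3.** *For every $i$, $\sum_k\lambda_i^k=\infty$. Moreover, one of the following holds.*

- **(D1)** *For some integer $\tau\ge0$ and all $k$, $\ k-\sigma(k)\le\tau$ and $\Lambda_k\le\lambda_\tau^*$.*
- **(D2)** *For all $k$, $\ \sum_{j=\sigma(k)}^{k}\Lambda_j\le1/\mathrm e$.* ♢

For example, (D2) holds with $\Lambda_k=1/(\mathrm e(k+2))$ and any delays up to $k/2$.

Let $k_0=0$, and let $k_N$ be the least integer such that $\sum_{j=k_{N-1}}^{k_N-1}\lambda_i^j\ge1$ for all $i$. The *$N$th sweep* consists of the steps $k_{N-1}\le j<k_N$, and its iterates are $x^{k_{N-1}},\dots,x^{k_N}$. A quantity is called *uniform* if it depends only on $f,A,b,z^0,\epsilon$.

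### 2.2 Preliminary results

Assumptions 2.1 and 2.3 are in force here and in Sections 3 and 5.

By [16a, Theorems 26.1 and 26.5], $f$ has no subgradients outside $S$, and $\nabla f$ is a homeomorphism of $S$ onto an open convex set. Hence $Z=\{z:-A^Tz\in\nabla f(S)\}$ is convex. For $z\in Z$ define $x(z)$ by $\nabla f(x(z))=-A^Tz$. Put $L(y,z)=f(y)+\langle z,r(y)\rangle$ and $Q(z)=L(x(z),z)$. Then

$$L(y,z)=Q(z)+D_f(y,x(z)),\qquad y\in\bar S,\ z\in Z. \tag{2.4}$$

On the feasible set, $f\ge Q(z^0)+D_f(\cdot,x^0)$. So (2.1) has a unique solution $x^*$, and

$$D_f(x^*,x(z))\le f(x^*)-Q(z)\qquad\text{for }z\in Z,\ z\ge0. \tag{2.5}$$

For a compact set $K$ and $s>0$, let $\varphi_K(s)$ be the smaller of $1$ and

$$\inf\{f(x)+f(y)-2f(\tfrac{x+y}2):\ x\in K\cap\bar S,\ y\in\bar S,\ \|x-y\|\ge s\}.$$

By convexity, the expression in braces does not decrease as $y$ moves away from $x$ along a ray. Thus $\varphi_K$ is nondecreasing, and it is positive by compactness and (B1). For $x\in S$ the same expression equals $D_f(y,x)-2D_f(\frac{x+y}{2},x)$. Therefore

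$$D_f(y,x)<\varphi_K(s)\ \Longrightarrow\ \|x-y\|<s,\qquad\text{provided }x\in K\text{ or }y\in K. \tag{2.6}$$

The first lemma is the standard induction of nonoscillation theory.

**Lemma 2.4.** *Write $P(j,k)=\prod_{l=j}^{k-1}(1-\mu_l)$. The recursion*

$$\mu_k=\sum_i\frac{\lambda_i^k}{P(\sigma_i(k),k)} \tag{2.7}$$

*defines numbers with $\Lambda_k\le\mu_k\le1$, and $P(\sigma(k),k+1)\ge\frac14$ whenever $\sigma(k)<k$.*

*Proof.* Under (D1) with $\tau=0$, $\mu_k=\Lambda_k$.

Under (D1) with $\tau\ge1$, induction gives $\mu_k\le\lambda_\tau^*(1+1/\tau)^\tau=1/(\tau+1)$. Hence $P(\sigma(k),k+1)\ge(\tau/(\tau+1))^{\tau+1}\ge\frac14$.

Under (D2), suppose that $1-\mu_j\ge\exp(-\mathrm e\Lambda_j)$ for $j<k$. Then $P(\sigma_i(k),k)\ge\exp(\mathrm e\Lambda_k-1)$, so

$$\mu_k\le \mathrm e\Lambda_k\exp(-\mathrm e\Lambda_k)\le1-\exp(-\mathrm e\Lambda_k).$$

This completes the induction and gives $P(\sigma(k),k+1)\ge1/\mathrm e$. In every case $P\le1$, so $\mu_k\ge\Lambda_k$. □

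Suppose that $x^0,\dots,x^k$ exist. Let $d_i^k=z_i^{k+1}-z_i^k$ and $t_i^k=d_i^k/\lambda_i^k$, with $t_i^k=0$ if $\lambda_i^k=0$. With $e_i$ the $i$th unit vector, define

$$\zeta_i^k=z^{\sigma_i(k)}+t_i^ke_i,\qquad w_i^k=x(\zeta_i^k),\qquad \gamma_i^k=Q(\zeta_i^k)-Q(z^{\sigma_i(k)}).$$

The number $t_i^k$ lies between $0$ and $-\theta_i^k$. So $\zeta_i^k\in Z$ by convexity, and

$$d_i^k\,r_i(x^{\sigma_i(k)})\ge0. \tag{2.8}$$

**Lemma 2.5.** *We have $\gamma_i^k\ge D_f(w_i^k,x^{\sigma_i(k)})$, and $t_i^kr_i(y)\le\gamma_i^k+D_f(y,w_i^k)$ for $y\in\bar S$.*

*Proof.* Dropping indices, (2.4) gives

$$t\,r_i(y)=\gamma+D_f(y,w)-D_f(y,x^\sigma).$$

This proves the second claim. By monotonicity of $\nabla f$, $r_i(x(z^\sigma+ue_i))$ is nonincreasing in $u$. So $r_i(w)$ lies between $r_i(x^\sigma)$ and $(1-\alpha)r_i(x^\sigma)$, whence $t\,r_i(w)\ge0$. Taking $y=w$ proves the first claim. □

The substitute for the dual value is defined by

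$$\hat Q_0=Q(z^0),\qquad \hat Q_{k+1}=\hat Q_k+\sum_i\lambda_i^k\big(Q(\zeta_i^k)-\hat Q_{\sigma_i(k)}\big). \tag{2.9}$$

Put $V_k(y)=L(y,z^k)-\hat Q_k$ for $y\in\bar S$.

**Lemma 2.6.** *All iterates exist, $V_k\ge0$, and*

$$V_{k+1}(y)\ge(1-\mu_k)V_k(y)+\sum_i\lambda_i^kD_f(y,w_i^k). \tag{2.10}$$

*Proof.* We start from $V_0=D_f(\cdot,x^0)$. Suppose that $x^0,\dots,x^k$ exist and that (2.10) holds at all earlier steps. Then $V_k\ge P(j,k)V_j\ge0$ for $j\le k$.

Since $z^{k+1}=z^k+\sum_i\lambda_i^k(\zeta_i^k-z^{\sigma_i(k)})$ and $L$ is affine in $z$, (2.4) and (2.9) give

$$V_{k+1}(y)=V_k(y)+\sum_i\lambda_i^k\big(D_f(y,w_i^k)-V_{\sigma_i(k)}(y)\big).$$

By (2.7), $\sum_i\lambda_i^kV_{\sigma_i(k)}\le\mu_kV_k$. This proves (2.10).

If $\Lambda_k=0$, then $x^{k+1}=x^k$. Otherwise (2.10) and (B2) show that $V_{k+1}$ attains its minimum. At the minimizer, $-A^Tz^{k+1}$ is a subgradient of $f$. So the minimizer lies in $S$ and is the required $x^{k+1}$. □

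By (2.4),

$$V_k(y)=D_f(y,x^k)+E_k,\qquad\text{where } E_k:=Q(z^k)-\hat Q_k=V_k(x^k)\ge0.$$

Thus $\hat Q_k\le Q(z^k)\le f(x^*)$, and (2.9) becomes

$$\hat Q_{k+1}-\hat Q_k=\sum_i\lambda_i^k\big(\gamma_i^k+E_{\sigma_i(k)}\big)\ge0. \tag{2.11}$$

## 3 Convergence results

**Theorem 3.1.** *Assume the following:*

*(i) $f\in B(S)$ is essentially smooth and strongly zone consistent with respect to each $H_i$,*

*(ii) problem (2.1) is feasible,*

*(iii) $\sum_k\lambda_i^k=\infty$ for every $i\in I$,*

*(iv) (D1) or (D2) holds.*

*Then Algorithm 2.2 is well defined and $x^k\to x^*$. Moreover, there is a uniform sequence $\eta_N\to0$ such that*

$$D_f(x^*,x^k)\le f(x^*)-Q(z^k)\le\eta_N\qquad\text{for all }k\ge k_N.$$

The proof assigns a cost to each sweep. Proposition 3.2 shows that the costs are summable, and Proposition 3.3 describes a sweep of small cost. Define

$$\beta_k=E_{k+1}-(1-\mu_k)E_k,\qquad g_k=\beta_k+\sum_i\lambda_i^k\gamma_i^k.$$

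Taking $y=x^{k+1}$ in (2.10) gives $\beta_k\ge0$ and

$$g_k\ge(1-\mu_k)D_f(x^{k+1},x^k)+\sum_i\lambda_i^k\big(\gamma_i^k+D_f(x^{k+1},w_i^k)\big). \tag{3.1}$$

With Lemma 2.5 this yields

$$d_i^k\,r_i(x^{k+1})\le g_k. \tag{3.2}$$

The cost of the $N$th sweep and the gap after it are

$$\delta_N=E_{k_{N-1}}+\sum_{j=k_{N-1}}^{k_N-1}g_j,\qquad \Gamma_N=f(x^*)-\hat Q_{k_N}.$$

Note that $E_j\le\delta_N$ for $k_{N-1}\le j\le k_N$. The sequence $\{\Gamma_N\}$ is nonincreasing, and by (2.5)

$$D_f(x^*,x^k)\le f(x^*)-Q(z^k)\le\Gamma_N\qquad\text{for }k\ge k_N. \tag{3.3}$$

**Proposition 3.2.** *For every $N\ge0$, $\ \sum_{N'>N}\delta_{N'}\le14\,\Gamma_N$.*

*Proof.* Summing (2.11), we get

$$\Gamma_N\ge\sum_{l\ge k_N}\sum_i\lambda_i^l\big(\gamma_i^l+E_{\sigma_i(l)}\big). \tag{3.4}$$

Substitute $E_\sigma=\sum_{j<\sigma}\beta_jP(j+1,\sigma)$. All terms are nonnegative. We claim that each $\beta_j$ with $j\ge k_N$ receives a coefficient of at least $\frac14$.

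Since $\sum_l\mu_l=\infty$, $P(j+1,l)\to0$ as $l\to\infty$. Let $l^*$ be the least $l>j$ with $P(j+1,l+1)<\frac14$. For $l\ge l^*$ we have $\sigma(l)>j$, because otherwise Lemma 2.4 would give $\frac14\le P(\sigma(l),l+1)\le P(j+1,l+1)$. By (2.7), the contribution of such an $l$ to the coefficient is

$$\sum_i\lambda_i^lP(j+1,\sigma_i(l))=\mu_lP(j+1,l)=P(j+1,l)-P(j+1,l+1).$$

These contributions add up to $P(j+1,l^*)\ge\frac14$, as claimed. Hence $G:=\sum_{j\ge k_N}g_j\le4\Gamma_N$.

The $\mu_j$ of a sweep have sum at least $1$, so

$$E_{k_{N'}}\le \mathrm e^{-1}E_{k_{N'-1}}+\sum_{j=k_{N'-1}}^{k_{N'}-1}g_j.$$

It follows that $\sum_{N'\ge N}E_{k_{N'}}\le2(E_{k_N}+G)$. Since $E_{k_N}\le\Gamma_N$, we obtain $\sum_{N'>N}\delta_{N'}\le2E_{k_N}+3G\le14\Gamma_N$. □

**Proposition 3.3.** *Let the compact set $K$ contain the iterates of the $N$th sweep and those read during it. Suppose that $s>0$ and*

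$$4m\,\delta_N<\varphi_K(\epsilon s). \tag{3.5}$$

*Then the following hold for each $i\in I$ and each step $j$ of the sweep.*

*(a) $\|x^j-x^{\sigma_i(j)}\|<s$ and $\|x^{j+1}-x^j\|<2s$.*

*(b) If $|r_i(x^{j+1})|\ge3s$, then $|d_i^j|\,|r_i(x^{j+1})|\le g_j$.*

*(c) If $r_i$ has constant sign and $|r_i|\ge2s$ on the iterates of the sweep, then this sign is negative and $z_i^{k_N}=0$.*

*Proof.* (a) By Lemmas 2.4 and 2.6, $V_{\sigma_i(j)}\le4V_j$. At $y=x^j$ this gives $D_f(x^j,x^{\sigma_i(j)})\le4E_j<\varphi_K(s)$, and (2.6) applies.

If $\mu_j\le\frac34$, then (3.1) gives $D_f(x^{j+1},x^j)\le4g_j<\varphi_K(s)$. If $\mu_j>\frac34$, then Lemma 2.4 forces $\sigma(j)=j$. In that case $\Lambda_j=\mu_j$, so $\lambda_l^j\ge1/(4m)$ for some $l$, and

$$D_f(w_l^j,x^j)+D_f(x^{j+1},w_l^j)\le4mg_j<\varphi_K(s).$$

In both cases (2.6) gives $\|x^{j+1}-x^j\|<2s$.

(b) By (a), $r_i(x^{j+1})$ and $r_i(x^{\sigma_i(j)})$ have the same sign. Now use (2.8) and (3.2).

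(c) Let $x=x^{\sigma_i(j)}$. By (a), $r_i(x)$ has the common sign and $|r_i(x)|\ge s$. So (2.8) and (3.2) give $s|d_i^j|\le g_j$.

By (2.2) and continuity, there is a $t$ between $0$ and $-\theta_i^j$ such that $y=x(z^{\sigma_i(j)}+te_i)$ satisfies $|r_i(y)-r_i(x)|=\epsilon s$. Then $\|y-x\|\ge\epsilon s$, and

$$s|\theta_i^j|\ge\epsilon s|t|=\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge D_f(y,x)\ge\varphi_K(\epsilon s).$$

If $d_i^j=-\lambda_i^j\theta_i^j$ held throughout the sweep, we would get $\delta_N\ge\varphi_K(\epsilon s)\sum_j\lambda_i^j\ge\varphi_K(\epsilon s)$, contrary to (3.5). So at some step $\lambda_i^j\theta_i^j>z_i^j\ge0$. Hence the common sign is negative and $z_i^{j+1}=0$. By (2.8), $z_i$ does not increase during the rest of the sweep. □

*Proof of Theorem 3.1.* The iterates exist by Lemma 2.6. By (3.3) and (B2), the iterates of every run lie in the compact closure $K$ of $\{x\in S:D_f(x^*,x)\le\Gamma_0\}$.

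We claim that for each $\eta>0$ there is a uniform $\delta>0$ such that $\delta_N<\delta$ implies $\Gamma_N<\eta$. Suppose not. Then there is a sequence of sweeps, possibly from different runs, whose costs tend to $0$ and whose final gaps are at least $\eta$. We may assume that their first iterates converge to some $\bar x\in K$.

Let $J=\{i:r_i(\bar x)\ne0\}$, and fix $s>0$ with $6s\le|r_i(\bar x)|$ for $i\in J$. By (B3), one of these sweeps, with first iterate $x^k$ and cost $\delta_N$, satisfies (3.5) and

$$D_f(\bar x,x^k)+2m\delta_N<\min\{\eta,\varphi_K(s)\}. \tag{3.6}$$

We show by induction that all its iterates are within $s$ of $\bar x$. This is true of $x^k$ by (2.6). If it is true of $x^k,\dots,x^j$, then $\|x^{j+1}-\bar x\|<3s$ by Proposition 3.3(a). Hence

$$|r_i(x^{l+1})|\ge\tfrac12|r_i(\bar x)|\ge3s\qquad\text{for } i\in J,\ k\le l\le j.$$

Proposition 3.3(b) gives $|d_i^l\,r_i(\bar x)|\le2g_l$. Since $\hat Q$ is nondecreasing,

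$$V_{j+1}(\bar x)\le V_k(\bar x)+\langle z^{j+1}-z^k,r(\bar x)\rangle\le D_f(\bar x,x^k)+2m\delta_N. \tag{3.7}$$

As $D_f(\bar x,x^{j+1})\le V_{j+1}(\bar x)$, (3.6) and (2.6) complete the induction.

Proposition 3.3(c) now gives $r_i(\bar x)<0$ and $z_i^{k_N}=0$ for $i\in J$. So $\bar x$ is feasible and $L(\bar x,z^{k_N})=f(\bar x)$. By (3.6) and (3.7),

$$\Gamma_N\le f(\bar x)-\hat Q_{k_N}=V_{k_N}(\bar x)<\eta.$$

This contradiction proves the claim.

By Proposition 3.2, one of the first $N$ sweeps has cost at most $14\Gamma_0/N$. Since $\{\Gamma_N\}$ is nonincreasing, $\Gamma_N\to0$ uniformly over all runs. The theorem follows from (3.3) and (2.6). □

**Remark 3.4.** Condition (iii) cannot be dropped for any index. Take $f=\frac12\|x\|^2$, the constraints $x_i\ge1$, $z^0=0$, $\alpha_i^k=\frac12$, $\Lambda_k\le1$ and no delays. Then $1-x_i^k=\prod_{j<k}(1-\lambda_i^j/2)$, which tends to $0$ only if $\sum_j\lambda_i^j=\infty$.

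## 4 Sharpness for the negative Shannon entropy

Above the threshold, repeated outdated projections onto one hyperplane overshoot it. We arrange four hyperplanes so that these overshoots accumulate.

**Theorem 4.1.** *Let $f(x)=\sum_{j=1}^4(x_j\ln x_j-x_j)$, let $\tau\ge0$ be an integer and let $\lambda>\lambda_\tau^*$. There are four inequalities satisfying Assumption 2.1, with solution $x^*=(1,1,1,1)$, and a run of Algorithm 2.2 such that*

*(i) each step uses one constraint, with weight $\lambda$ and relaxation parameter $1$,*

*(ii) the control is periodic and uses all four constraints, and all delays are at most $\tau$,*

*(iii) all iterates exist and $\{x^k\}$ is unbounded.*

*Consequently, Theorem 3.1 fails if $\lambda_\tau^*$ in (D1), or $1/\mathrm e$ in (D2), is replaced by any larger number.*

*Proof.* Let $v_0=1$ and $v_{j+1}=v_j-\lambda v_{\max\{0,j-\tau\}}$. We first recall why some $v_j$ is negative (compare [7]). For $\tau=0$, $v_1<0$.

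Let $\tau\ge1$ and suppose that no term is negative. A first zero would be followed by a negative term, so the sequence is positive and decreasing. Put $\rho=\limsup v_{j+1}/v_j\in[0,1]$. For $\rho'>\rho$ and large $j$ we have $v_{j-\tau}\ge(\rho')^{-\tau}v_j$, whence $\rho\le1-\lambda(\rho')^{-\tau}$. Letting $\rho'\downarrow\rho$ gives $\lambda\le\rho^\tau(1-\rho)\le\lambda_\tau^*$, a contradiction.

Let $T$ be the first index with $v_T<0$, and put

$$\omega=1-v_T>1,\qquad \eta=\min\Big\{\frac{\omega-1}4,\frac1{2\omega}\Big\},\qquad c=\ln\frac1\eta.$$

Then $\eta<\frac12$ and $\omega/(1+\eta)\ge1+2\eta$. Let $R(u_1,u_2)=(-u_2,u_1)$, and define

$$h^i=R^{i-1}(-\eta,1),\qquad a^i=(-h^i,h^i)\in\mathbb R^4,\qquad b_i=0,\qquad i=1,\dots,4.$$

The unconstrained minimizer $(1,1,1,1)$ is feasible. Each $a^i$ has entries of both signs, so (2.2) is always solvable. Since $\nabla f$ maps onto $\mathbb R^4$, all iterates exist.

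With $u=\sum_iz_ih^i$ we have

$$\ln x(z)=(u,-u),\qquad r_i(x(z))=-2\langle h^i,(\sinh u_1,\sinh u_2)\rangle.$$

The $h^i$ positively span $\mathbb R^2$, so every initial $u$ comes from some $z^0\ge0$. Replacing $u$ by $Ru$ shifts the constraints cyclically.

Use the constraints in the order $1,2,3,4,1,\dots$, each for a phase of $T$ steps. At step $j=0,\dots,T-1$ of a phase, read iterate number $\max\{0,j-\tau\}$ of that phase.

Consider a phase for constraint $1$ which starts at $u=(X,-Y)$, where

$$X\ge Y\ge0,\qquad X\ge2c/\eta. \tag{4.1}$$

The phase moves along the line $(X-\eta t,\ t-Y)$. All points of this line have the same projection onto $H_1$. It corresponds to the unique root $t^*$ of

$$\sinh(t-Y)=\eta\sinh(X-\eta t).$$

We have $\sinh(y-c)\le\eta\sinh y$ for all $y$, and $\eta\sinh y\le\sinh y$ for $y\ge0$. Therefore

$$0<\frac{X+Y-c}{1+\eta}\le t^*\le\frac{X+Y}{1+\eta}.$$

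By induction, the position after $j\le T$ steps is $t=(1-v_j)t^*$. Indeed, the increments $\lambda t^*v_{\max\{0,j-\tau\}}$ are nonnegative for $j<T$, so the maximum in (2.3) never truncates them. The phase thus ends at $t=\omega t^*$, that is, at $u=R(X',-Y')$ with

$$X'=\omega t^*-Y,\qquad Y'=X-\eta\omega t^*.$$

By (4.1),

$$X'\ge(1+2\eta)(X-c)\ge(1+\eta)X.$$

Also $0\le Y'\le X$, because $\eta\omega\le\frac12$ and $t^*\le2X$. So $(X',Y')$ satisfies (4.1), and by symmetry the argument repeats in the next phase. Thus $\|u\|_\infty$ grows by a factor of at least $1+\eta$ in each phase, and $\|x\|_\infty=\exp\|u\|_\infty$ is unbounded.

Finally, this run has $\sum_{j=\sigma(k)}^k\Lambda_j\le(\tau+1)\lambda$. Since $(\tau+1)\lambda_\tau^*\to1/\mathrm e$ as $\tau\to\infty$, this bound can be made smaller than any given number above $1/\mathrm e$. □

## 5 Rate of convergence

**Definition 5.1.** *We say that $f$ splits at $x^*$ if $f(x)=\sum_lf_l(B_lx)$ on a neighbourhood of $x^*$ in $\mathbb R^n$. Here the sum is finite, the $B_l$ are surjective linear maps, and each proper convex $f_l$ is of one of two types:*

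*(i) a function of one variable, strictly convex on its domain,*

*(ii) a function that is strongly convex with Lipschitz gradient near $B_lx^*$.* ♢

Every separable Bregman function splits, even when $x^*$ lies on the boundary of $S$.

**Theorem 5.2.** *In addition to the hypotheses of Theorem 3.1, assume that $f$ splits at $x^*$. Assume also that, for some $c>0$ and $0<q\le p$,*

$$f(x)+f(y)-2f(\tfrac{x+y}2)\ge c\|x-y\|^p,\qquad D_f(x^*,x)\le c^{-1}\|x-x^*\|^q \tag{5.1}$$

*for all $x,y\in S$ near $x^*$. Then there are uniform constants $c'>0$ and $\vartheta\in(0,1)$ such that, for $N\ge1$ and $k\ge k_N$,*

$$D_f(x^*,x^k)\le f(x^*)-Q(z^k)\le\begin{cases}c'\vartheta^N&\text{if }q=p,\\ c'N^{-q/(p-q)}&\text{if }q<p.\end{cases}$$

For the Shannon entropy this gives $O(1/N)$ in general ($p=2$, $q=1$), and a geometric rate if $x^*>0$. For positive definite quadratic functions the rate is geometric.

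Two propositions prepare the proof. Let $K$ and $U$ be the closed balls about $x^*$ of radii $\rho$ and $2\rho$. Take $\rho$ so small that:

- the local assumptions hold on a neighbourhood of $U$, and $c\rho^p\le1$;
- for some $s_0>0$, $r_i\le-2s_0$ on $U$ whenever $r_i(x^*)<0$.

By continuity the first inequality of (5.1) extends to $\bar S$. So $\varphi_K(s)\ge cs^p$ for $s\le\rho$.

The next result is a nonlinear form of Stewart's bound on scaled projections [16b], and its proof adapts his sign argument.

**Proposition 5.3.** *There is $\chi\ge1$ with the following properties.*

*(a) If $x,x'\in U\cap S$, $\emptyset\ne J\subset I$ and $\nabla f(x')-\nabla f(x)\in\operatorname{span}\{a^i:i\in J\}$, then $\|x'-x\|\le\chi\max_{i\in J}|r_i(x')-r_i(x)|$.*

*(b) Let $s>0$, $z\ge0$ and $x=x(z)\in U$. If $r_i(x)\le s$ for all $i$, and $r_i(x)\ge-s$ whenever $z_i>0$, then $\|x-x^*\|\le\chi s$.*

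*Proof.* Let $x_\nu\in U\cap\bar S$ and $x'_\nu\in U\cap S$ be distinct, and suppose that $v_\nu=(x'_\nu-x_\nu)/\|x'_\nu-x_\nu\|\to v$. We claim that for large $\nu$ the one-sided directional derivative satisfies

$$f'(x_\nu;v)<\langle\nabla f(x'_\nu),v\rangle. \tag{5.2}$$

We compare the two sides term by term. Terms with $B_lv=0$ contribute zero to both. Some $B_lv$ is nonzero, because $f$ is strictly convex.

Let $B_lv\neq0$. For a term of type (i), $B_l(x'_\nu-x_\nu)$ eventually has the sign of $B_lv$. Strict convexity then gives a strict inequality, possibly with $-\infty$ on the left. For a term of type (ii), with convexity and Lipschitz constants $c_1,c_2$, the right contribution exceeds the left by at least

$$\|B_l(x'_\nu-x_\nu)\|\,\big(c_1\|B_lv_\nu\|-c_2\|B_l(v_\nu-v)\|\big),$$

which is eventually positive. This proves (5.2).

If (a) fails for every $\chi$, we obtain such sequences with a fixed $J$ and $\langle a^i,v\rangle=0$ for $i\in J$. Then $\langle\nabla f(x'_\nu)-\nabla f(x_\nu),v\rangle=0$, contrary to (5.2).

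If (b) fails for every $\chi$, there are points $x'_\nu=x(z_\nu)$ and tolerances $s_\nu$ with $s_\nu/\|x'_\nu-x^*\|\to0$. Take $x_\nu=x^*$. We may assume that $v_\nu\to v$ and that the $z_\nu$ have a common support $J$. Since $s_\nu\to0$, the choice of $U$ shows that all constraints in $J$ are active at $x^*$. Moreover $\langle a^i,v\rangle\le0$ for all active $i$, with equality on $J$. Hence $\langle\nabla f(x'_\nu),v\rangle=0$, and (5.2) gives $f'(x^*;v)<0$. For small $t>0$, the point $x^*+tv$ is then feasible and has a smaller value than $x^*$, which is impossible. □

**Proposition 5.4.** *Let $M=(12\chi)^m$. If the hypotheses of Proposition 3.3 hold for the ball $K$ and some $s\le\rho$, then $\|x^{k_N}-x^*\|\le2\chi Ms$.*

*Proof.* Call the pair $(j,i)$, with $j$ a step of the sweep, *quiet* if $|r_i(x^{j+1})|<3s$. Then $|r_i(x^j)|<5s$ by Proposition 3.3(a). By Proposition 3.3(b), the sum of $|d_i^j|$ over all other pairs is at most $m\delta_N/(3s)<\varphi_K(s)/s$.

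Fix $k_{N-1}\le k\le l\le k_N$. Let $J$ be the set of $i$ such that $(j,i)$ is quiet for some $k\le j<l$. Then there is a vector $\xi$ with

$$\nabla f(x^l)-\nabla f(x^k)-\xi\in\operatorname{span}\{a^i:i\in J\},\qquad\|\xi\|<\varphi_K(s)/s.$$

The closed convex function $y\mapsto D_f(y,x^k)-\langle\xi,y-x^k\rangle$ vanishes at $x^k$ and is positive where $\|y-x^k\|=s$. So it has a global minimizer $\tilde x$ with $\|\tilde x-x^k\|<s$. This point lies in $U\cap S$ and satisfies $\nabla f(\tilde x)=\nabla f(x^k)+\xi$.

We now use induction on the number of constraints, in the spirit of [13]. Let $R_h$ be the largest $\|x^l-x^k\|$ over all such $k,l$ with $|J|\le h$. If $J$ is empty, then $x^l=\tilde x$. So $R_0\le s$.

Let $|J|\le h$ and $i\in J$. The part of the interval before the first quiet step of $i$ has at most $h-1$ quiet indices. So does the part after its last quiet step. Hence

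$$|r_i(x^k)|\le5s+R_{h-1},\qquad|r_i(x^l)|\le3s+R_{h-1}.$$

Proposition 5.3(a), applied to $\tilde x$ and $x^l$, gives $R_h\le s+\chi(9s+2R_{h-1})$. Therefore $R_h\le(12\chi)^hs$, and any two iterates of the sweep are within $Ms$ of each other.

If $|r_i(x^{k_N})|\ge(M+2)s$, Proposition 3.3(c) now shows that $r_i(x^{k_N})<0$ and $z_i^{k_N}=0$. So Proposition 5.3(b) applies with tolerance $(M+2)s\le2Ms$. □

*Proof of Theorem 5.2.* Under (D1) or (D2), $\sum_{j=\sigma(k)}^{k-1}\Lambda_j<1$. So the $N$th sweep reads only iterates of sweeps $N-1$ and $N$. We know that $\Gamma_N\to0$ uniformly and that $\delta_N\le14\Gamma_{N-1}$. Hence there is a uniform $N_0\ge2$ such that, for $N\ge N_0$, both sweeps lie in $K$ and (3.5) holds with $s=s_0$.

Let $N\ge N_0$ and $\Delta=\|x^{k_N}-x^*\|$. Below, $c_3,c_4,\dots$ are uniform constants. If $\Delta>0$, the conclusion of Proposition 5.4 fails for $s=\Delta/(3\chi M)$. Hence $4m\delta_N\ge c(\epsilon s)^p$, so that $\Delta^p\le c_3\delta_N$.

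Proposition 3.3(c) with $s=s_0$ gives $\langle z^{k_N},r(x^*)\rangle=0$. Using $\delta_N\le14\Gamma_0$, we obtain

$$\Gamma_N=V_{k_N}(x^*)=D_f(x^*,x^{k_N})+E_{k_N}\le c^{-1}\Delta^q+\delta_N\le c_4\delta_N^{q/p}.$$

Proposition 3.2 and the monotonicity of $\Gamma$ now give

$$h\,\Gamma_{N+h}^{p/q}\le\sum_{N'=N+1}^{N+h}\Gamma_{N'}^{p/q}\le c_5\Gamma_N\qquad(h\ge1).$$

If $q=p$, then $\Gamma$ is at least halved every $\lceil2c_5\rceil$ sweeps.

If $q<p$, take $h=N$ and put $y_N=N^{q/(p-q)}\Gamma_N$. Then $y_{2N}\le c_6y_N^{q/p}$. So $y_N$ is uniformly bounded along $N=2^jN_0$, and hence for all $N$ by the monotonicity of $\Gamma$. In both cases (3.3) finishes the proof. □

**Proposition 5.5.** *For every $p\ge2$ and $0<q<p$, the exponent $q/(p-q)$ in Theorem 5.2 is best possible, even with cyclic control and no delays.*

*Proof.* Let $f(x)=|x_1|^p/p+g(x_2)$, where

$$g(t)=\begin{cases}|t|^q/q-t\ \text{ on }\mathbb R&\text{if }q>1,\\ t\ln t-t\ \text{ on }[0,\infty)&\text{if }q=1,\\ t-t^q/q\ \text{ on }[0,\infty)&\text{if }q<1.\end{cases}$$

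Then $g'(1)=0$, and for $t>0$ we have $g''(t)=\kappa t^{q-2}$ and $D_g(0,t)=\kappa t^q/q$ with a constant $\kappa>0$.

Impose $x_2-x_1\le0$ and $x_1\le0$. Assumption 2.1 holds and $x^*=0$. On bounded sets the midpoint gaps of the two terms of $f$ are bounded below by powers $p$ and $\max\{2,q\}$ of the distance. So (5.1) holds.

Start from $z^0=0$, $x^0=(0,1)$, and alternate the two constraints with weight $1$ and $\alpha=1$. With $t_0=1$, the $N$th sweep passes from $(0,t_{N-1})$ through $(t_N,t_N)$ to $(0,t_N)$. Here $0<t_N<t_{N-1}$ and

$$t_N^{p-1}=\kappa\int_{t_N}^{t_{N-1}}t^{q-2}\,dt.$$

Each constraint is violated when it is used, so no truncation occurs. It follows that

$$t_N^{q-p}-t_{N-1}^{q-p}=(p-q)\int_{t_N}^{t_{N-1}}t^{1-p}\,t^{q-2}\,dt\le\frac{p-q}{\kappa}.$$

Therefore $D_f(x^*,x^{k_N})=\kappa t_N^q/q\ge\frac\kappa q\big(1+\frac{p-q}\kappa N\big)^{-q/(p-q)}$. □

## 6 Conclusion and future work

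Under the hypotheses of [10] on the problem, and with divergent weight sums, the block Bregman method tolerates outdated projections up to the bounds $\lambda_\tau^*$ and $1/\mathrm e$. These bounds are exact for the class of problems as a whole, although a particular problem may allow larger weights.

Our analysis assumes that each processor reads a complete earlier iterate. Readings that mix components of different iterates remain to be studied, as do infeasible constraints. The rate constants obtained in Section 5 grow exponentially with $m$, and we do not know whether this is necessary.
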